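# Adaptive $U$-tests with optimal local power for variance components in one-way random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study tests for the between-treatment variance component of a one-way random effects model with many treatments and an unknown error distribution. Nobre, Singer and Silvapulle found the null and local limits of a $U$-test, assuming fourth moments and bounded treatment sizes. We obtain both limits for a $U$-statistic of estimated scores, with no moment condition on the errors and for every design without a dominant treatment. Its local power is never smaller than that of their test. We then construct one permutation test that holds its level in finite samples and attains the asymptotic power envelope for every nondegenerate error distribution. When the Fisher information is infinite, variance components below the usual root-$n$ order can be detected. Under a restriction on the treatment sizes, the same test attains the optimal order, with no logarithmic loss, for a class that contains all log-concave and all gamma errors.

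## 1. Introduction

Suppose that $n_i\ge2$ responses are recorded under each of $k$ treatments, and that

$$Y_{ij}=\mu+b_i+e_{ij},\qquad b_i=\sigma_bZ_i,\qquad i=1,\dots,k,\quad j=1,\dots,n_i.\tag{1.1}$$

The $Z_i$ are independent copies of a variable $Z$ with mean 0 and variance 1. The errors are i.i.d. and independent of the $Z_i$. We write $F$ for the law of $\mu+e_{ij}$ and $\sigma_e^2$ for its variance, when this exists. Both $F$ and the law of $Z$ are fixed and unknown, while the design and $\sigma_b$ may change with $n=\sum n_i$. The problem is to test

$$\mathcal H_0:\sigma_b^2=0\quad\text{against}\quad\mathcal H_1:\sigma_b^2>0.\tag{1.2}$$

The classical solution is the $F$-test, whose behaviour for large $k$ and nonnormal errors is described by Boos and Brownie [5] and Akritas and Arnold [1]. Nobre, Singer and Silvapulle [18] proposed the $U$-test statistic

$$J_n=\binom n2\frac{S_T^2-W_n}{W_n\sqrt{M_n}},\qquad W_n=\sum_i\frac{n_i}nS_i^2,\qquad M_n=\frac{n-1}2\sum_i\frac{n_i(n-n_i)}{n_i-1},\tag{1.3}$$

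where $S_T^2$ and $S_i^2$ are the unbiased sample variances of all the data and of treatment $i$. Their main result takes the $n_i$ bounded and $k\to\infty$. It states that $J_n$ is asymptotically standard normal under $\mathcal H_0$ if $\mathbb E[e_{ij}^4]<\infty$. If the random effects also have a fourth moment, it gives the shift of this limit when $\sigma_b^2$ is of order $n^{-1/2}$. Bennala, Hallin and Paindaveine [3] later treated balanced designs with a fixed treatment size. Their rank tests are locally optimal when the error density is correctly specified.

We show that optimal power does not require knowledge of the error distribution, balance, bounded treatment sizes or moments of the errors. Let $N=\sum\binom{n_i}2$, and let $I\le\infty$ be the Fisher information of $F$ for location. The best possible shift is $\sqrt N\sigma_b^2I$, and our test attains it. For many laws with $I=\infty$ we also find the smallest detectable order of $\sigma_b^2$, and the same test attains that order. With bounded $n_i$ and uniform or exponential errors it is $n^{-1}$, whereas $J_n$ needs $n^{-1/2}$.

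Section 2 contains the construction and the main results. Section 3 works out examples and compares the new test with $J_n$. Related work and limitations are discussed in Section 4, and the proofs are in the appendices.

## 2. Testing for variance components with estimated scores

All limits are taken along designs satisfying

$$\kappa=\max_in_i/\sqrt N\to0.\tag{2.1}$$

This says that no treatment carries a fixed share of the $N$ within-treatment pairs. It holds as $k\to\infty$ if the $n_i$ are bounded, or if the design is balanced with any treatment size.

For a measure $P$, write $P\phi=\int\phi\,dP$ and $\|\phi\|_P=(P\phi^2)^{1/2}$, and let $\mathrm{sd}_P\phi$ denote the standard deviation. We put $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Set aside treatments, in increasing order of size, until they contain at least $n\max(\kappa,1/\log n)$ observations. These form the *pilot sample*, of size $\nu$ and empirical law $\hat Q$. The others form the *main sample*, with $\tilde n$ observations and $\tilde N$ within-treatment pairs. If it has fewer than two treatments, we do not reject. For a function $\phi$, define

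$$U(\phi)=\frac1{S_\phi^2\sqrt{\tilde N}}\sum_i\sum_{j<l}\{\phi(Y_{ij})-\bar\phi\}\{\phi(Y_{il})-\bar\phi\},\tag{2.2}$$

with $0/0=0$. The sum, the mean $\bar\phi$ and the variance $S_\phi^2$ (with divisor $\tilde n$) refer to the main sample. For $\phi(y)=y$ and balanced data, (2.2) is an increasing function of the statistic (1.3) computed from the same observations.

We first choose a smooth score. Fix smooth compactly supported functions $\varphi_1,\varphi_2,\dots$ that are dense in $C_c^1(\mathbb R)$ for the norm $\|\varphi\|_\infty+\|\varphi'\|_\infty$. With $r=\log(1/\kappa)$, call $\varphi_l$ *eligible* if

- $l\le r$;
- $|\varphi_l|$, $|\varphi_l'|$ and $|\varphi_l''|$ are bounded by $r$;
- $\mathrm{sd}_{\hat Q}\varphi_l\ge1/r$.

Let $\phi_0=\varphi_l/\mathrm{sd}_{\hat Q}\varphi_l$ for the first eligible function that maximizes $\hat Q\varphi_l'/\mathrm{sd}_{\hat Q}\varphi_l$. If none is eligible, let $\phi_0=0$. The local hypotheses are

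$$\mathcal H_{1n}:\ \sqrt N\sigma_b^2\to\theta\in(0,\infty).\tag{2.3}$$

For bounded $n_i$ they are of the order considered in [18].

**Theorem 2.1.** *Let $F$ be any nondegenerate law. Under $\mathcal H_0$,*

$$U(\phi_0)\xrightarrow{d}\mathcal N(0,1).\tag{2.4}$$

*If $\mathbb E|Z|^p<\infty$ for some $p>2$, then under $\mathcal H_{1n}$,*

$$U(\phi_0)\xrightarrow{d}\mathcal N(\theta I,1),\tag{2.5}$$

*which for $I=\infty$ means that $U(\phi_0)\to\infty$ in probability.*

Detecting smaller variance components requires scores that react to jumps and poles of the density. Put

$$\eta_0=\max(N^{-1/4},n^{-1/3}),\qquad\eta_s=2^s\eta_0,\qquad D=\lceil n\eta_0^2/\log^3n\rceil.$$

A *$D$-step function* is constant on each member of a partition of the line into at most $D$ intervals. For $s\ge1$, call a pair $(t,\psi)$ *admissible* if $t>0$, $\psi$ is a $2D$-step function with $|\psi|\le1$, and

$$\|\psi\|_{\hat Q}<\eta_s,\qquad\hat Q\psi(\cdot+t)-\hat Q\psi>\eta_s^2.\tag{2.6}$$

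Choose an admissible pair $(t_s,\psi_s)$ with $t_s$ at most $1+1/n$ times the infimum of the admissible values of $t$. Define

$$\phi_s(y)=\frac1{t_s}\int_0^{t_s}\psi_s(y+a)\,da,\qquad V_n=\sum_{s\ge0}2^{-s-1}\max\{U(\phi_s),0\}.\tag{2.7}$$

If there is no admissible pair, or the infimum is zero, take $\phi_s=\phi_0$. This happens whenever $\eta_s^2\ge2$, so only $O(\log n)$ scores are involved. The choices can be made measurable by restricting $t$ and the break points and values of $\psi$ to rationals. Since the inequalities in (2.6) are strict, this does not affect the proofs.

Fix $\alpha\in(0,1/2)$. The *$V$-test* rejects $\mathcal H_0$ when at most a proportion $\alpha$ of the permutations of the main sample give a value of $V_n$ at least as large as the observed one. Under $\mathcal H_0$ the main sample is exchangeable given the pilot sample. Hence **the level is at most $\alpha$ for every $F$ and every design**. We denote the power by $\beta_n$.

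To state optimality, let $\mathbb P_1$ be the law of the data under the alternative, $Q$ the law of a single observation, and $\mathbb P_0=Q^{\otimes n}$. Thus $\mathbb P_0$ is the null model with the same marginal distribution. A *competitor* is any sequence of tests of asymptotic level at most $\alpha$ under $\mathbb P_0$. It may depend on $F$, $\sigma_b$ and the law of $Z$. Every test that holds its level for all error laws is a competitor. We denote a competitor's power by $\beta_n^*$.

**Theorem 2.2.** *Let $F$ be any nondegenerate law and let $\mathbb E[Z^4]<\infty$. Under $\mathcal H_{1n}$,*

$$\beta_n\to\Phi(\theta I-z_\alpha),\tag{2.8}$$

*and every competitor satisfies*

$$\limsup\beta_n^*\le\Phi(\theta I-z_\alpha).\tag{2.9}$$

Now let $F$ have a density $f$, and let $F_a$ have density $f_a=f(\cdot-a)$. For finite measures with densities $p$ and $\tilde p$, let $H=\|\sqrt p-\sqrt{\tilde p}\|_2$ be their Hellinger distance. Define

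$$h(t)=\sup_{|a|\le t}H(F_a,F),\qquad\delta_D=\inf\{H(f,g):g\ge0\text{ is an integrable $D$-step function}\}.$$

**Theorem 2.3.** *Let $F$ have a density, let $\mathbb E[Z^4]<\infty$ and let $\sigma_b\to0$. For a constant $C$,*

$$H^2(\mathbb P_1,\mathbb P_0)\le CNh^4(\sigma_b).\tag{2.10}$$

*Consequently, $\limsup\beta_n^*\le\alpha$ for every competitor if $\sqrt Nh^2(\sigma_b)\to0$. Suppose further that*

$$\lim_{\lambda\to\infty}\liminf_{t\downarrow0}\frac{h(\lambda t)}{h(t)}=\infty\qquad\text{and}\qquad\delta_D=O(\eta_0).\tag{2.11}$$

*Then*

$$\beta_n\to1\quad\text{whenever}\quad\min(\sqrt N,n^{2/3})\,h^2(\sigma_b)\to\infty.\tag{2.12}$$

## 3. Efficiency results

### 3.1. Detection boundary of the proposed test

The two parts of Theorem 2.3 match under simple conditions.

**Corollary 3.1.** *Let $\mathbb E[Z^4]<\infty$, $\sigma_b\to0$ and $N=O(n^\gamma)$ for some $\gamma<4/3$. Assume one of the following.*

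*(i) $f$ is log-concave.*

*(ii) $f$ has finitely many monotone pieces, $\int(f^c+|y|^c)f<\infty$ for some $c>0$, and $h(t)$ is of the order of a regularly varying function of positive index as $t\downarrow0$.*

*Then the power of the $V$-test tends to one if $\sqrt Nh^2(\sigma_b)\to\infty$. No competitor has limiting power above $\alpha$ if $\sqrt Nh^2(\sigma_b)\to0$.*

The design condition covers bounded $n_i$, and balanced designs with $n_i=O(k^c)$ for some $c<1/2$. Table 1 gives examples. The orders of $h$ are classical; see Ibragimov and Has'minskii [14]. For a gamma density of shape $a$, they follow from $h^2(t)\asymp t^a+t^2\int_t^1y^{a-3}dy$.

**Table 1.** *Order of the smallest detectable $\sigma_b^2$ when the $n_i$ are bounded*

| Errors | $h^2(t)$ | $J_n$ | $V$-test (optimal) |
|---|---|---|---|
| Normal, Laplace | $t^2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Gamma, shape 2 | $t^2\log(1/t)$ | $n^{-1/2}$ | $n^{-1/2}/\log n$ |
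| Uniform, exponential | $t$ | $n^{-1/2}$ | $n^{-1}$ |
| Gamma, shape $a<2$ | $t^a$ | $n^{-1/2}$ | $n^{-1/a}$ |

### 3.2. Comparison between the $J_n$- and $V$-tests

To compare the tests in all designs satisfying (2.1), we need a routine extension of the result in [18], proved in Appendix D. If $0<\sigma_e^2<\infty$ and $\sqrt N\sigma_b^2=O(1)$, then

$$J_n-\frac{n\sigma_b^2}{\sigma_e^2\{2\sum_in_i/(n_i-1)\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).\tag{3.1}$$

The ratio of the shift $\sqrt N\sigma_b^2I$ to the shift in (3.1) is

$$\sigma_e^2I\times\frac1n\Big\{\sum_in_i(n_i-1)\sum_i\frac{n_i}{n_i-1}\Big\}^{1/2}.$$

By the Cauchy–Schwarz inequality, both factors are at least one. The first equals one only for normal errors, and the second only for balanced designs. The entries of Table 2 are computed from this formula and are not simulated.

**Table 2.** *Limiting power (%) of the 5% level $V$-test when that of $J_n$ is 50%*

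| Design | Normal | $t_5$ | Laplace | Uniform |
|---|---|---|---|---|
| Balanced | 50.0 | 66.0 | 95.0 | 100 |
| Half the $n_i$ equal 2, half equal 10 | 75.0 | 89.5 | 99.9 | 100 |

## 4. Discussion and conclusion

The $V$-test loses nothing asymptotically against $J_n$ for balanced normal data, and gains under nonnormality or persistent imbalance. Our power statements are local and pointwise in $F$. We have not studied finite-sample power or the efficient computation of (2.6), and we do not claim that the exponent $4/3$ in Corollary 3.1 is necessary.

The fourth moment of $Z$ in (2.9) cannot be replaced by a lower one. Take normal errors, $n_i=2$ and $\mathbb P(Z>z)\sim cz^{-p}$ with $2<p<4$. Under (2.3), the gap between the two largest $b_i$ has exact order $k^{1/p-1/4}$ in probability, while the errors are uniformly $O_P(\sqrt{\log k})$. Reject when both observations of some treatment exceed all the others. This test has level at most $1/(n-1)$, and its power tends to one.

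The closest earlier work is [3], where products of scores give optimal tests in balanced panels with a fixed treatment size, at a specified regular density. That paper allows regressors, which we do not. The new features here are adaptation to the unknown law, an envelope for unbalanced and growing treatments that needs only $I<\infty$, and the detection boundary when $I=\infty$. In other directions, Nobre, Singer and Sen [17] extend the $U$-test to linear mixed models, Akritas and Papadatos [2] allow heteroscedastic errors, and Xia et al. [21] bound the size distortion of the $F$-test. With $\phi(y)=y$, (2.2) is a one-sided Lagrange multiplier statistic of the type studied by Honda [12].

Several ingredients are borrowed. Estimated scores and sample splitting go back to Hájek [10] and Bickel [4]. The choice of $\phi_0$ rests on the variational form of Fisher information in Huber [13], and is related to the score estimator of Cox [7]. The Hellinger benchmark and the use of bounded test functions come from Le Cam [15]; see also Donoho and Liu [9]. Compton and Valiant [6] and Wang and Gao [20] study adaptation to this benchmark in symmetric location estimation, the former also by means of interval counts. Han and Niles-Weed [11] expand permutation mixtures around the product of their marginals, as we do for the random effects mixture in Lemma B.1.

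## Appendix A: Proof of (2.4) and (2.5)

In the appendices, $\sigma=\sigma_b$, and $C,c$ are positive constants not depending on $n$. From $N\le n\max n_i/2$ and $n_i\ge2$,

$$\sqrt N\le\kappa n,\qquad\max n_i\le\kappa^2n,\qquad N^{-1/2}\le\kappa,\qquad\textstyle\sum n_i^2\le4N.\tag{A.1}$$

Hence $\nu=o(n)$ and $\max n_i/\nu\le\kappa$. The pilot treatments are the smallest, so they contain at most $N\nu/n$ pairs. Thus $\tilde n\sim n$ and $\tilde N\sim N$.

When analysing the main sample we condition on the pilot sample, so the scores are nonrandom. By the usual subsequence argument, limits established in probability for the scores may then be treated as ordinary limits.

For $\phi\in L^2(Q)$ and treatments in the main sample, put

$$M(b)=F\phi(\cdot+b),\quad m_i=M(b_i)-Q\phi,\quad\xi_{ij}=\phi(Y_{ij})-M(b_i),\quad v_i=\mathrm{Var}[\xi_{ij}\mid b_i].$$

Also put $c_i=\binom{n_i}2/\tilde N$ and $B(\xi)=\tilde N^{-1/2}\sum_i\sum_{j<l}\xi_{ij}\xi_{il}$. Since $\sum c_i=1$ and $\max c_i\to0$, the weak law of large numbers holds for integrable i.i.d. variables with weights $c_i$.

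**Lemma A.1.** *Let $A=\tilde N^{1/2}\sum c_im_i^2$. Then $S_\phi^2U(\phi)=A+B(\xi)+R_1+R_2$, where, conditioning on the random effects $\mathbf b$,*

$$\mathbb E[B(\xi)^2\mid\mathbf b]=\sum c_iv_i^2,\qquad\mathbb E[R_1^2\mid\mathbf b]\le2A\tilde N^{-1/2}\max_in_iv_i,$$

*and $\mathbb E|R_2|\le C(\kappa^2\sqrt N\,\mathbb E[m_i^2]+\kappa\,\mathbb E[v_i])$ with an absolute constant $C$.*

*Proof.* Put $X_{ij}=m_i+\xi_{ij}$. Expanding (2.2) gives the identity with

$$R_1=\tilde N^{-1/2}\sum_i(n_i-1)m_i\sum_j\xi_{ij},\qquad R_2=\tilde N^{1/2}\Big(\bar X^2-2\bar X\sum_ic_i\bar X_{i\cdot}\Big).$$

Given $\mathbf b$, the $\xi_{ij}$ are independent and centred, which gives the two conditional statements. By (A.1), both $\bar X$ and $\sum c_i\bar X_{i\cdot}$ have the form $\sum a_i\bar X_{i\cdot}$, with $\sum a_i=1$, $0\le a_i\le C\kappa^2$ and $a_i/n_i\le C\kappa/\sqrt N$. The second moment of such a sum is $\sum a_i^2(\mathbb E[m_i^2]+\mathbb E[v_i]/n_i)$. The Cauchy–Schwarz inequality now bounds $\mathbb E|R_2|$. □

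**Lemma A.2.** *Let $F$ be nondegenerate and $\sqrt N\sigma^2=O(1)$. Under both $\mathbb P_1$ and $\mathbb P_0$, $\mathrm{sd}_F\phi_0\to1$ and $F\phi_0'\to\sqrt I$ in probability.*

*Proof.* By Huber [13, Section 4.4], $I=\sup(F\varphi')^2/F\varphi^2$ over $\varphi\in C_c^1$ with $F\varphi^2>0$. So for $0<a<\sqrt I$, the open set $\{\varphi:F\varphi'>a\,\mathrm{sd}_F\varphi\}$ is nonempty. The set $\{\varphi:\mathrm{sd}_F\varphi>0\}$ is open and dense, so the intersection contains some $\varphi_l$. If $I<\infty$, integration by parts gives $F\varphi'=\mathrm{Cov}_F(\varphi,-f'/f)\le\sqrt I\,\mathrm{sd}_F\varphi$. Therefore

$$\sup\{F\varphi_l'/\mathrm{sd}_F\varphi_l:\mathrm{sd}_F\varphi_l>0\}=\sqrt I.\tag{A.2}$$

Let $g$ be $\varphi_l$, $\varphi_l'$ or $\varphi_l^2$, where $\varphi_l$ meets the first two eligibility conditions. Treatments are independent, so $\mathrm{Var}[\hat Qg]\le r^4\kappa$. Also $|Qg-Fg|\le2r^2\sigma=O(r^2\sqrt\kappa)$. There are at most $3r$ such functions, so $\max_g|\hat Qg-Fg|=O_P(r^3\sqrt\kappa)$.

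This is smaller than every power of $1/r$. It follows that $\mathrm{sd}_F\phi_0\to1$ and $F\phi_0'-\hat Q\phi_0'\to0$ in probability. Each fixed $\varphi_l$ in (A.2) is eligible with probability tending to one, so the maximality of $\hat Q\phi_0'$ and (A.2) finish the proof. □

We now apply Lemma A.1 to $\phi_0$, which is bounded by $r^2$ together with its first two derivatives. We may take $p\le4$. Taylor's formula gives

$$|M(b)-M(0)-bF\phi_0'|\le2r^2\min(|b|,b^2).$$

Thus $m_i=\sigma Z_iF\phi_0'+\rho_i$ with $\mathbb E[\rho_i^2]\le Cr^4\sigma^p$, and

$$A=\tilde N^{1/2}\sigma^2(F\phi_0')^2\sum c_iZ_i^2+O_P(r^4\sigma^{p/2-1}).$$

The remainder vanishes because $\sigma=O(\sqrt\kappa)$. Hence $A\to\theta I$ in probability under (2.3), while $A=0$ under $\mathcal H_0$. Since $\mathbb E[m_i^2]\le r^4\sigma^2$ and $v_i\le r^4$, both $R_1$ and $R_2$ are $O_P(r^4\sqrt\kappa)$. The variance and bias bounds in the proof of Lemma A.2, applied to the main sample, give $S_{\phi_0}^2\to1$ in probability.

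Given $\mathbf b$, $B(\xi)$ is a sum of independent centred terms, one per treatment. Its variance $\sum c_iv_i^2$ tends to one in probability, because $|v_i-\mathrm{sd}_F^2\phi_0|\le4r^4|b_i|$. From $2\sum_{j<l}\xi_{ij}\xi_{il}=(\sum_j\xi_{ij})^2-\sum_j\xi_{ij}^2$ and $|\xi_{ij}|\le2r^2$, the fourth moments of the terms add up to at most

$$Cr^{16}\sum n_i^4/N^2\le Cr^{16}\kappa^2\to0.$$

Lyapunov's theorem gives $B(\xi)\xrightarrow{d}\mathcal N(0,1)$, and (2.4) and (2.5) follow. □

## Appendix B: Proof of (2.9) and (2.10)

Since (2.9) is trivial for $I=\infty$, we may assume that $F$ has a density. Let $b=\sigma Z$. In this appendix $\mathbb E$ averages over $b$, and $\mathbb E_0$ is expectation under $\mathbb P_0$.

The density of $Q$ is $q=\mathbb E[f_b]$, and $F_b\ll Q$ for almost every $b$. On $\{q>0\}$ put $g_b=f_b/q-1$, so that $Qg_b=0$ and $\mathbb E[g_b(y)]=0$. This function need not be square integrable, so we split it:

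$$\gamma_b=Q(g_b1\{g_b>3\}),\qquad w_b=g_b1\{g_b>3\}-\gamma_b,\qquad u_b=g_b-w_b.$$

Both parts have $Q$-mean zero. We have $|g|\le3|\sqrt{1+g}-1|$ for $-1\le g\le3$, and $g\le3(\sqrt{1+g}-1)^2$ for $g>3$. With $H_b=H(F_b,Q)$, it follows that

$$\|u_b\|_Q^2\le9H_b^2,\qquad Q|w_b|\le2\gamma_b\le6H_b^2,\qquad\mathbb E|w_b(y)|\le2.\tag{B.1}$$

The last bound uses $|w_b|\le(1+g_b)+\gamma_b$ and $\gamma_b\le1$.

**Lemma B.1.** *Let $K(y,y')=\mathbb E[u_b(y)u_b(y')]$. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for treatment $i$ is*

$$L_i=1+\sum_{j<l}K(Y_{ij},Y_{il})+R_i'+R_i'',$$

*where $\mathbb E_0[R_i']=0$ and*

$$\mathbb E_0[R_i'^2]+\mathbb E_0|R_i''|\le Cn_i^2\,\mathbb E\big[H_b^4\min(n_iH_b^2,1)+H_b^2\gamma_b\big].\tag{B.2}$$

*Proof.* Since $\mathbb E[g_b(y)]=0$, $L_i-1$ is the average over $b$ of

$$\prod_j\{1+g_b(Y_{ij})\}-1-\sum_jg_b(Y_{ij})=\sum_{\mathcal U,\mathcal W}\ \prod_{j\in\mathcal U}u_b(Y_{ij})\prod_{j\in\mathcal W}w_b(Y_{ij}).$$

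Here $\mathcal U$ and $\mathcal W$ are disjoint and $|\mathcal U|+|\mathcal W|\ge2$. Call $(|\mathcal U|,|\mathcal W|)$ the type of a term. Type $(2,0)$ gives the sum involving $K$. Put $x=n_iH_b^2$ and $x'=n_i\gamma_b\le3x$.

If $x>1$, the left-hand side and (B.1) show that the sum of all other types has $L^1$ norm at most $2+3\sqrt x+2x'+9x\le20x^2$. We put its average over $\{x>1\}$ in $R_i''$.

Let $x\le1$. For fixed $\mathcal W$, the products over different sets $\mathcal U$ are orthogonal, and they are independent of the product over $\mathcal W$. This gives three bounds.

- The types $(a,0)$ with $a\ge3$ have total squared $L^2$ norm at most $\sum_{a\ge3}(9x)^a/a!\le Cx^3$. Their average goes in $R_i'$, by Jensen's inequality.
- The types $(a,1)$ with $a\ge2$ have total $L^1$ norm at most $2x'\{\sum_{a\ge2}(9x)^a/a!\}^{1/2}\le Cxx'$. Their average goes in $R_i''$.
- The types $(a,d)$ with $d\ge2$ have total $L^1$ norm at most $e^{9x/2}\sum_{d\ge2}(2x')^d/d!\le Cxx'$. Their average goes in $R_i''$.

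For type $(1,1)$ we average over $b$ first. The result is $\sum_{j\ne l}K_1(Y_{ij},Y_{il})$, where $K_1(y,y')=\mathbb E[1\{x\le1\}w_b(y)u_b(y')]$ is centred in each argument. By the Cauchy–Schwarz inequality and the last bound in (B.1),

$$K_1(y,y')^2\le2\,\mathbb E[|w_b(y)|u_b(y')^2].$$

So $\|K_1\|_{Q\otimes Q}^2\le36\,\mathbb E[\gamma_bH_b^2]$. The sum has second moment at most $2n_i^2\|K_1\|_{Q\otimes Q}^2$, and it goes in $R_i'$. □

The function $h$ is continuous, nondecreasing and subadditive. By this and the convexity of $H^2$,

$$H(F_b,F)\le(1+|Z|)h(\sigma),\qquad H(Q,F)\le2h(\sigma),\qquad H_b\le(3+|Z|)h(\sigma).\tag{B.3}$$

If $L=1+a+a'\ge0$, then $(\sqrt L-1)^2\le\min\{(L-1)^2,|L-1|\}\le4a^2+2|a'|$. Apply this with $a'=R_i''$, and note that $\|K\|_{Q\otimes Q}^2\le81\,\mathbb E[H_b^4]$. We obtain

$$H^2(\mathbb P_1,\mathbb P_0)\le\sum_i\mathbb E_0(\sqrt{L_i}-1)^2\le C\sum_in_i^2\,\mathbb E[H_b^4]\le CNh^4(\sigma),$$

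which is (2.10).

For the rest of this appendix assume $I<\infty$ and (2.3). Put $\ell=-f'/f$ and $\omega=\ell\sqrt{f/I}$, a unit vector of $L^2(dy)$ orthogonal to $\sqrt f$. Since $\sqrt f$ has a square integrable derivative,

$$\sqrt{f_a}-\sqrt f=\tfrac12a\sqrt I\,\omega+o(a)\ \text{ in }L^2(dy),\qquad h(t)\le t\sqrt I/2.\tag{B.4}$$

We use the following case of de Jong [8, Theorem 5.2].

**Theorem B.1.** *For each $n$, let $X$ be a vector of i.i.d. variables with mean 0 and variance 1, whose squares are uniformly integrable over $n$. Let $\Lambda$ be symmetric with zero diagonal. If $\|\Lambda\|_{\rm op}^2/\mathrm{tr}\,\Lambda^2\to0$, then $X^\top\Lambda X/(2\,\mathrm{tr}\,\Lambda^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

**Lemma B.2.** *We have $H(Q,F)=o(\sigma)$. There are functions $\chi=\chi_n$ with $Q\chi=0$, $Q\chi^2=1$ and $\chi\sqrt q\to\omega$ in $L^2(dy)$. Under $\mathbb P_0$, the statistic $\Delta=B(\chi(Y))$ is asymptotically standard normal, and $U(\phi)=\Delta+o_P(1)$ for every sequence $\phi$ with $\phi\sqrt q\to\omega$.*

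*Proof.* For each $y$, $\sqrt{q(y)}$ is the $L^2$ norm over $Z$ of $\sqrt{f_b(y)}$. The corresponding norm of $\sqrt f(1+\sigma Z\ell/2)$ is $\sqrt f(1+\sigma^2\ell^2/4)^{1/2}$. By (B.4), the triangle inequality and dominated convergence, these two functions of $y$ differ by $o(\sigma)$ in $L^2(dy)$. The second differs from $\sqrt f$ by at most $\sqrt f\min(\sigma|\ell|,\sigma^2\ell^2)$, whose norm is also $o(\sigma)$.

If $\phi\sqrt q\to\omega$, then $Q\phi\to0$ and $Q\phi^2\to1$. Moreover, $\phi^2$ is uniformly integrable under $Q$, because $Q\to F$ in total variation and $\omega^2dy\ll F$. Standardizing $\omega1\{q>0\}/\sqrt q$ gives $\chi$. The matrix of the form $\Delta$ has operator norm $O(\kappa)$ and $\Delta$ has variance one, so Theorem B.1 applies.

Uniform integrability gives $S_\phi^2\to1$ in probability. Put $\phi_c=\phi-Q\phi$. Lemma A.1, for the null model with law $Q$, gives $S_\phi^2U(\phi)=B(\phi_c(Y))+O_P(\kappa)$. Finally,

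$$\mathbb E_0\{B(\phi_c(Y))-\Delta\}^2=\|\phi_c\otimes\phi_c-\chi\otimes\chi\|_{Q\otimes Q}^2\to0.\qquad\square$$

**Lemma B.3.** *Under $\mathbb P_0$, $\log(d\mathbb P_1/d\mathbb P_0)=\theta I\Delta-\theta^2I^2/2+o_P(1)$.*

*Proof.* Fix $Z=z$. By (B.4) and Lemma B.2, $(\sqrt{f_b}-\sqrt q)/\sigma\to z\sqrt I\omega/2$ in $L^2(dy)$. The set $\{g_b>3\}$ has $Q$-probability at most $H_b^2$, so the integral of $\omega^2$ over it vanishes. Hence

$$\gamma_b\le3\int_{\{g_b>3\}}(\sqrt{f_b}-\sqrt q)^2=o(\sigma^2).$$

Next,

$$u_b\sqrt q=(\sqrt{f_b}-\sqrt q)\,(1+\sqrt{1+g_b})1\{g_b\le3\}+\gamma_b\sqrt q.$$

The multiplier of $\sqrt{f_b}-\sqrt q$ is bounded by 3 and tends to 2 in $F$-probability. Thus $u_b\sqrt q/\sigma\to z\sqrt I\omega$.

By (B.3) and (B.4), $H_b\le C\sigma(1+|Z|)$, and so $n_iH_b^2\le C\kappa(1+|Z|)^2$. Since $\mathbb E[Z^4]<\infty$, dominated convergence shows that the sum over $i$ of the bounds (B.2) is $o(N\sigma^4)=o(1)$. It also gives $\|K-\sigma^2I\chi\otimes\chi\|_{Q\otimes Q}=o(\sigma^2)$. Therefore

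$$L_i=1+T_i+\rho_i,\qquad T_i=\sigma^2I\sum_{j<l}\chi(Y_{ij})\chi(Y_{il}),$$

where $\sum\rho_i$ and $\sum\rho_i^2$ tend to zero in probability.

The pilot sample has $o(N)$ pairs, so $\sum T_i=\theta I\Delta+o_P(1)$. The $T_i$ are independent and centred. Their variances are uniformly small, with sum tending to $\theta^2I^2$. Since $\sum T_i$ has a normal limit with this variance, Feller's converse yields the Lindeberg condition. Hence $\max|T_i|\to0$ and $\sum T_i^2\to\theta^2I^2$ in probability. A second-order expansion of $\sum\log L_i$ completes the proof. □

By Le Cam's first and third lemmas, $\mathbb P_1$ is contiguous to $\mathbb P_0$ and $\Delta\xrightarrow{d}\mathcal N(\theta I,1)$ under $\mathbb P_1$. The Neyman–Pearson test therefore has limiting power $\Phi(\theta I-z_\alpha)$, which proves (2.9). □

## Appendix C: Proof of (2.8) and (2.12)

**Lemma C.1.** *For every $\phi$ and all data, the second moment of $U(\phi)$ over permutations of the main sample is bounded by an absolute constant. Hence $\beta_n\to1$ if $V_n\to\infty$ in probability.*

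*Proof.* We may assume $S_\phi>0$. Standardize the scores so that $\sum x_a=0$ and $\sum x_a^2=\tilde n$, and put $s_4=\sum x_a^4\le\tilde n^2$. Over distinct indices, the sums of $x_a^2x_b^2$, $x_a^2x_bx_c$ and $x_ax_bx_cx_d$ are

$$\tilde n^2-s_4,\qquad2s_4-\tilde n^2,\qquad3\tilde n^2-6s_4.$$

Their averages are thus $O(1)$, $O(\tilde n^{-1})$ and $O(\tilde n^{-2})$. In $\tilde NU(\phi)^2$ these patterns occur at most $\tilde N$, $2\tilde n\tilde N$ and $\tilde n^2\tilde N$ times, which proves the bound. By Markov's inequality, the permutation $p$-value is at most $C/V_n$. □

For finite measures $P,P'$ and $|\psi|\le1$, the triangle and Cauchy–Schwarz inequalities give, with $H=H(P,P')$,

$$\big|\|\psi\|_P-\|\psi\|_{P'}\big|\le H,\qquad|P\psi-P'\psi|\le H(2\|\psi\|_P+H).\tag{C.1}$$

**Lemma C.2.** *Let $F$ have a density and let $\eta\ge\eta_0$. Suppose the data follow $\mathbb P_0$ and $H(Q,F)=o(\eta)$, or they follow $\mathbb P_1$ and $h(\sigma)=o(\eta)$. Then, uniformly over $2D$-step functions with $|\psi|\le1$,*

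$$\|\psi\|_{\hat Q}=\|\psi\|_F+o_P(\eta),\qquad|\hat Q\psi-F\psi|\le o_P(\eta)(\|\psi\|_F+\eta).$$

*Proof.* Under $\mathbb P_1$, condition on the random effects. In both cases the pilot observations are then independent, with a continuous average law $\bar Q$. We have $H(\bar Q,F)=o_P(\eta)$, by assumption in the first case, and by convexity and (B.3) in the second.

Apply Bernstein's inequality and a union bound to the $O(\nu^2)$ intervals whose endpoints are $j/\nu$-quantiles of $\bar Q$. Every interval is bracketed by two of these, possibly empty, whose masses differ by at most $2/\nu$. So with probability tending to one,

$$\sup_{J\text{ interval}}\Big|\sqrt{\hat Q(J)}-\sqrt{\bar Q(J)}\Big|^2\le C\log n/\nu.$$

On any partition into $2D$ intervals, the squared Hellinger distance between the cell probabilities of $\hat Q$ and $\bar Q$ is therefore at most $CD\log n/\nu\le C\eta_0^2/\log n$. Grouping does not increase $H(\bar Q,F)$. Now apply (C.1) to the cell probabilities of $\hat Q$ and $F$. □

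*Proof of (2.8).* If $I=\infty$, use $V_n\ge U(\phi_0)/2$, (2.5) and Lemma C.1. Let $I<\infty$ and work under $\mathbb P_0$. We first show that, for each fixed $s$,

$$U(\phi_s)=\Delta+o_P(1).\tag{C.2}$$

Recall that $U$ is unchanged by nonconstant affine transformations of the score.

For $s=0$, Lemma A.2 gives

$$\|\phi_0-F\phi_0-\ell/\sqrt I\|_F^2=\mathrm{sd}_F^2\phi_0-2F\phi_0'/\sqrt I+1\to0$$

in probability. Since $r^2H(Q,F)\to0$, we get $(\phi_0-F\phi_0)\sqrt q\to\omega$, and Lemma B.2 applies.

For $s\ge1$ put $\eta=\eta_s$. Then $\eta\to0$ and $H(Q,F)=o(\sigma)=o(\eta)$. Consider step functions with $|\psi|\le1$ and $\|\psi\|_F\le2\eta$, and shifts $0\le t\le2\eta/\sqrt I$. These functions tend to zero in $F$-probability uniformly, so $\int|\psi|\omega^2\to0$ uniformly. By (B.4),

$$\int|\psi|(\sqrt{f_t}-\sqrt f)^2=o(\eta^2).\tag{C.3}$$

Also $\|\psi\|_{F_t}\le3\eta$ by (C.1). Write $f_t-f=2\sqrt f(\sqrt{f_t}-\sqrt f)+(\sqrt{f_t}-\sqrt f)^2$. Lemma C.2 then gives, uniformly over these $t$ and $2D$-step $\psi$,

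$$\hat Q\psi(\cdot+t)-\hat Q\psi=t\sqrt I\,\langle\psi\sqrt f,\omega\rangle+o_P(\eta^2).\tag{C.4}$$

For $\varepsilon\in(0,1)$, choose a fixed step function $g$ with $\|g\|_F<1$ and $\langle g\sqrt f,\omega\rangle>1/(1+\varepsilon)$. Since $D\to\infty$, (C.4) shows that the pair $((1+\varepsilon)\eta/\sqrt I,\eta g)$ is admissible with probability tending to one.

Conversely, admissible pairs satisfy $\|\psi\|_F\le(1+o_P(1))\eta$, so (C.4) forces $t\ge(1-o_P(1))\eta/\sqrt I$. Hence $t_s\sqrt I/\eta\to1$ and $\langle\psi_s\sqrt f/\eta,\omega\rangle\ge1-o_P(1)$. It follows that $\psi_s\sqrt f/\eta\to\omega$ in $L^2(dy)$, in probability.

For $0\le a\le t_s$, translating the variable of integration gives

$$\|\psi_s(\cdot+a)\sqrt f/\eta-\omega\|_2\le\|\psi_s(\sqrt{f_a}-\sqrt f)\|_2/\eta+\|\psi_s\sqrt f/\eta-\omega\|_2+\|\omega-\omega(\cdot-a)\|_2.$$

The right side tends to zero uniformly in $a$, by (C.3) and the continuity of translation. Average over $a$ and use $H(Q,F)=o(\eta)$ to get $\phi_s\sqrt q/\eta\to\omega$. Lemma B.2 now gives (C.2).

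By exchangeability and Lemma C.1, $\mathbb E_0|U(\phi_s)|\le C$ for all $s$. The weights in (2.7) add up to one, so

$$V_n=\max(\Delta,0)+o_P(1).\tag{C.5}$$

It remains to identify the permutation critical value. Let $\pi,\pi'$ be independent uniform permutations of the main sample. Given them, $a\Delta_\pi+a'\Delta_{\pi'}$ is a quadratic form whose matrix has operator norm $O(\kappa)$. Its variance is $a^2+a'^2+2aa'\zeta$, where $\zeta$ is the proportion of within-treatment pairs common to the two arrangements. The mean of $\zeta$ is $\tilde N/\binom{\tilde n}2\to0$. By Theorem B.1, $(\Delta_\pi,\Delta_{\pi'})$ converges to two independent standard normal variables.

Permuted data still have law $\mathbb P_0$, so (C.5) applies to them. For each $x>0$, the permutation distribution function of $V_n$ at $x$ thus has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It therefore converges to $\Phi(x)$ in probability. (This is Hoeffding's argument; see [16, Theorem 15.2.3].) Since $z_\alpha>0$, the rejection region differs from $\{\Delta>z_\alpha\}$ by an event of vanishing $\mathbb P_0$-probability. Contiguity and the limit of $\Delta$ under $\mathbb P_1$ give (2.8). □

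*Proof of (2.12).* Work under $\mathbb P_1$. The assumption is that $h(\sigma)/\eta_0\to\infty$. We show that one term of $V_n$ diverges.

*Choice of the term.* For $G\ge1$, choose $s$ so that $\eta=\eta_s$ lies in $[Gh(\sigma),2Gh(\sigma))$. Let $t^*$ be the least solution of $h(t)=8\eta$, so that $H(F_{t^*},F)=8\eta$. Put $\lambda=t^*/\sigma$. For fixed $G$, these are well defined for large $n$, and $\lambda$ is bounded by (2.11). Hence

$$\eta\to0,\qquad\kappa\lambda\to0,\qquad2^s/\lambda^2\to\infty.\tag{C.6}$$

By a diagonal argument, we may let $G\to\infty$ so slowly that (C.6) still holds. Then $h(\sigma)=o(\eta)$ and $\delta_D=o(\eta)$, and Lemma C.2 applies. The assertions about the pilot sample below hold with probability tending to one.

*An admissible pair.* Take a $D$-step function $g\ge0$ with $H(f,g)=o(\eta)$, and put $g^*=g(\cdot-t^*)$. Define

$$\Gamma^2=\int\frac{(g^*-g)^2}{g^*+g},\qquad\psi=\frac\eta{2\Gamma}\,\frac{g^*-g}{g^*+g}.$$

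Then $\Gamma\ge H(g^*,g)\ge7\eta$. So $\psi$ is a $2D$-step function with $|\psi|\le1$, and

$$\int\psi^2(g^*+g)=\eta^2/4,\qquad\int\psi(g^*-g)=\eta\Gamma/2\ge3\eta^2.$$

By (C.1), replacing $g,g^*$ with $f,f_{t^*}$ changes the norms of $\psi$ by $o(\eta)$ and its integrals by $o(\eta^2)$. By Lemma C.2, $(t^*,\psi)$ is admissible.

*The selected score.* Since $h(2t^*)\le16\eta$, Lemma C.2 and (C.1) show that every admissible pair with $t\le2t^*$ satisfies

$$\|\psi\|_F\le2\eta,\qquad\sup_{0\le a\le t}\|\psi\|_{F_a}\le18\eta,\qquad F_t\psi-F\psi\ge3\eta^2/4.\tag{C.7}$$

By (C.1), this forces $h(t)\ge\eta/8$. The infimum of the admissible $t$ is therefore positive. Hence $t_s\le2t^*$, and the selected pair satisfies (C.7).

Apply the notation of Lemma A.1 to $\phi=\phi_s$. Then $|\phi|\le1$, $\|\phi\|_F\le18\eta$ and

$$M'(b)=(F_{b+t_s}\psi_s-F_b\psi_s)/t_s.$$

For fixed $z_0$ and $|b|\le z_0\sigma$, we have $H(F_b,F)=o(\eta)$. By (C.1) and (C.7),

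$$M'(b)\ge\eta^2/(4t^*)\qquad\text{for }|b|\le z_0\sigma.\tag{C.8}$$

*The signal.* Since $Z$ is nondegenerate, there are two bounded intervals, at a positive distance from each other, to which it gives positive probability. By (C.8), the values of $M(\sigma z)$ on one interval exceed those on the other by at least $2c\eta^2/\lambda$. So $|M(\sigma z)-Q\phi|\ge c\eta^2/\lambda$ throughout at least one of them. The weighted law of large numbers and $\sqrt N\eta_0^2\ge1$ give

$$A\ge c\sqrt N\eta^4/\lambda^2\ge c\,4^s\eta^2/\lambda^2\tag{C.9}$$

with probability tending to one.

*The remaining terms.* By (B.3) and (C.1), both $F_{b_i}\phi^2$ and $|M(b_i)-M(0)|$ are at most $C\eta^2(1+|Z_i|)^2$. Therefore $\mathbb E[m_i^2]+\mathbb E[v_i^2]\le C\eta^4$ and $S_\phi^2=O_P(\eta^2)$. Also

$$\max_in_iv_i\le\Big(\sum n_i^2v_i^2\Big)^{1/2}=O_P(\sqrt N\eta^2).$$

Lemma A.1 yields

$$B(\xi)=O_P(\eta^2),\qquad R_1=O_P(\eta\sqrt A),\qquad R_2=O_P(\kappa^2\sqrt N\eta^4+\kappa\eta^2).$$

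All three are $o_P(A)$, by (C.6) and (C.9). Thus $V_n\ge2^{-s-1}(1+o_P(1))A/S_\phi^2$, which tends to infinity in probability because $2^s/\lambda^2\to\infty$. Lemma C.1 completes the proof. □

## Appendix D: Proof of Corollary 3.1 and (3.1)

*Proof of Corollary 3.1.* For large $n$ we have $\eta_0=N^{-1/4}$, so it suffices to verify (2.11).

The growth condition is immediate in case (ii). In case (i), marginals of log-concave functions are log-concave (Prékopa [19]), so the even function $a(t)=\int\sqrt{ff_t}$ is log-concave, with $a(0)=1$. Hence $h^2=2(1-a)$ and $a(\lambda t)\le a(t)^\lambda$ for $\lambda\ge1$. This gives $\liminf_{t\downarrow0}h^2(\lambda t)/h^2(t)\ge\lambda$.

A log-concave density is bounded and unimodal, with exponential tails. In both cases, therefore, $f$ has the monotonicity and integrability properties in (ii). Let $R$ be a large fixed power of $D$. The complement of $\{|y|\le R,\ R^{-2}\le f\le R\}$ then has probability $O(R^{-c}+R^{-1})=O(D^{-2})$.

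Set $g=0$ on this complement. Elsewhere obtain $\sqrt g$ by rounding $\sqrt f$ down to an integer power of $1+\tau$. Then $g$ has $O(\tau^{-1}\log R)$ steps, and $H(f,g)\le\tau+O(1/D)$. Taking $\tau$ to be a large multiple of $(\log D)/D$ gives

$$\delta_D=O\{(\log D)/D\}=O(\sqrt N\log^4n/n)=o(N^{-1/4}).\qquad\square$$

*Proof of (3.1).* Centre the errors, and let $\mathbf e$ and $\mathbf b$ be the $n$-vectors of errors and random effects. As in [18, (2.5)–(2.6)],

$$n(n-1)(S_T^2-W_n)=(\mathbf b+\mathbf e)^\top\Lambda(\mathbf b+\mathbf e).$$

Here $\Lambda$ has zero diagonal, entries $(n-n_i)/(n_i-1)$ within treatment $i$, and entries $-1$ elsewhere. Its absolute row sums give $\|\Lambda\|_{\rm op}\le2n$, and

$$\mathrm{tr}\,\Lambda^2=2M_n\sim n^2\sum n_i/(n_i-1)\asymp n^2k.$$

Since $k\to\infty$ by (A.1), Theorem B.1 gives $\mathbf e^\top\Lambda\mathbf e/(2\sigma_e^2\sqrt{M_n})\xrightarrow{d}\mathcal N(0,1)$.

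From $n\le2\sqrt{kN}$ we get $n\sigma^2=O(\sqrt k)$. So the shift in (3.1) is bounded, and

$$\mathbb E(\mathbf b^\top\Lambda\mathbf e)^2\le4n^3\sigma^2\sigma_e^2=o(M_n).$$

With $\bar b=\sum n_ib_i/n$, the weighted law of large numbers gives

$$\mathbf b^\top\Lambda\mathbf b=n\sum n_i(b_i-\bar b)^2=n^2\sigma^2(1+o_P(1)).$$

Finally, $W_n$ equals the sample variance of the errors minus $\mathbf e^\top\Lambda\mathbf e/\{n(n-1)\}$, so it tends to $\sigma_e^2$ in probability. Slutsky's theorem gives (3.1). □
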